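# Exact Surrogates for Fair Logistic Regression: Parity with Observed Groups, and Conditional Hardness Beyond It

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a fairness constraint has to be relaxed at all. The goal is to match, on every distribution, the logistic loss of the best norm-bounded linear model satisfying the true constraint, using a possibly randomized predictor that also satisfies it. For demographic parity with groups observed at prediction time, we give a convex, bounded-below surrogate with no relaxation gap. One pass of stochastic gradients, followed by a choice of thresholds, reaches the goal up to sampling error.

We then prove a converse for rate constraints that meet a mild regularity condition and have small tolerance. If the constraint's weights depend on anything unobserved at prediction time, no polynomial-time learner reaches the goal. This assumes that sparse parity with noise is hard, and is unconditional for statistical query algorithms. It covers equality of opportunity, even with observed groups, and attribute-blind demographic parity. The proof factors parity into two Boolean functions that are each close in $L^1$ to a polynomial of sublinear degree.

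## 1 Introduction

Fair classifiers are commonly trained by minimizing cross-entropy subject to a bound on a difference of rates. Rates are discontinuous functions of the model's scores, so they are replaced by surrogates [21]. The replacement can fail badly. A model may satisfy the surrogate and remain unfair [12]. Bendekgey and Sudderth [3] showed that popular surrogates can even make the Lagrangian unbounded below. Their three alternatives each give something up: the log-sigmoid difference has weak guarantees, the log-sigmoid sum loses likelihood, and the sigmoid is non-convex.

Are these compromises necessary? We study the population version of the unrelaxed problem posed in [3], for which the answer depends on what the predictor observes.

When groups are observed and the constraint concerns only their acceptance rates, there is an exact convex surrogate. Any score, including a neural network, can be randomly rounded to a predictor that meets the true constraint and whose loss is at most the surrogate value. For scores that are already fair, that value equals their loss. For linear models this gives an efficient learner with a dimension-free rate.

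For every other regular rate constraint with small tolerance, we prove that no efficient learner exists, assuming sparse parity with noise is hard. The lower bound permits any architecture, surrogate, and training procedure. Under these conditions, the standard criteria are classified as follows.

| Criterion | Group observed | Attribute-blind |
|---|---|---|
| Demographic parity | Polynomial time | Hard |
| Equality of opportunity | Hard | Hard |
| Equalized odds | Hard | Hard |

## 2 Background: Fair Logistic Regression

An example has features $X\in\mathbb R^d$ with $\|X\|\le1$, a label $Y\in\{0,1\}$, and a group $S\in\{1,\dots,k\}$. We call $U=(Y,S)$ its *type*. The type probabilities $p_u>0$ are fixed and known, and $p_s=P(S=s)$. The distribution is otherwise arbitrary.

Training examples reveal $U$. At prediction time we see only $X$ and $O(S)$, for a fixed map $O$. Groups are *observed* if $O$ is the identity, and prediction is *blind* if $O$ is constant.

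A predictor outputs a possibly randomized score $h$ and accepts when $h>0$. Its loss is $\mathcal L(h)=\mathbb E L(h,Y)$, where

$$L(r,y)=A(r)-yr,\qquad A(r)=\log(1+e^r).$$

Write $\sigma=A'$ for the sigmoid and $H$ for binary entropy in nats. A *rate constraint* is specified by a vector of weights $c(u)$ for each type, and requires

$$\|R(h)\|_\infty\le\epsilon,\qquad R(h)=\mathbb E\big[c(U)1_{\{h>0\}}\big]. \tag{1}$$

Demographic parity between groups 1 and 2 has $c(y,s)=1_{\{s=1\}}/p_1-1_{\{s=2\}}/p_2$. Equality of opportunity uses the analogous weights within one label. Equalized odds has one coordinate for each label.

### 2.1 Learning Without a Relaxation Gap

The benchmark is the best linear score satisfying the true constraint:

$$\mathrm{OPT}=\inf\{\mathcal L(w^TX):\ \|w\|\le B,\ \|R(w^TX)\|_\infty\le\epsilon\}. \tag{2}$$

The features may be a frozen network representation, and may include group-specific coordinates when groups are observed. A learner has *accuracy* $\delta$ if, on every distribution, with probability at least $9/10$ it returns $h$ with

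$$\mathcal L(h)\le\mathrm{OPT}+\delta,\qquad \|R(h)\|_\infty\le\epsilon+\delta. \tag{3}$$

The constraint is *efficiently learnable* if this is possible with training and prediction time $\mathrm{poly}(d,B,1/\delta)$. The output need not be linear. Our upper bounds count real arithmetic and evaluations of fixed univariate functions.

### 2.2 Other Related Work

**Reductions and Proxy Constraints.** Agarwal et al. [1] compete with the best fair classifier given a cost-sensitive classification oracle, which is intractable for halfspaces. Cotter et al. [6] enforce the true constraint, but compete only with models satisfying a surrogate constraint.

**Post-Processing and Consistency.** Thresholding is optimal when the relevant conditional probabilities are known [10, 13]. Song et al. [17] analyze Fisher consistency of fairness surrogates through pointwise conditional risks. These results do not compare against a misspecified linear class, and post-processing the unconstrained optimum of a restricted class can be far from optimal [20].

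**Hardness.** Woodworth et al. [20] prove hardness for equalized odds with the hinge loss, assuming that random XOR formulas are hard to refute. Their theorem does not address the logistic loss, a single error rate, or demographic parity.

## 3 An Exact Surrogate for Observed Groups

In Secs. 3.1 and 3.2, groups are observed. The vector of group acceptance rates must lie in a nonempty compact convex set $\mathcal C\subseteq[0,1]^k$. Demographic parity at any tolerance and the four-fifths rule both have this form.

### 3.1 Rounding Scores Without Changing Their Mean

Given a score $t$ and a threshold $\tau\in[-\infty,\infty]$, draw $V$ uniformly from $(0,1)$ and use the rule

$$\text{accept with } r=\max(t,\tau,0)\ \text{ if } t/V>\tau,\qquad \text{reject with } r=\min(t,\tau,0)\ \text{ otherwise.} \tag{4}$$

When $t=\tau=0$, a coin of any chosen bias makes the decision. An accepted score of zero stands for an arbitrarily small positive score. Since $L$ is 1-Lipschitz, this changes the loss arbitrarily little, and we omit that change from our bounds.

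For finite $\tau$, the rule moves scores between $0$ and $\tau$ to one of those endpoints, preserving their mean. All other scores stay fixed. The label enters the loss only through $-yr$, so the expected cost of rounding does not depend on the label.

Associate with $\tau$ the multiplier

$$\gamma(\tau)=\operatorname{sign}(\tau)\big(\log2-H(\sigma(\tau))\big).$$

This is an increasing bijection onto $\Gamma=[-\log2,\log2]$. For $\gamma=\gamma(\tau)$, define

$$A_\gamma(t)=\begin{cases}\log2+\min(\gamma,0)+\sigma(\tau)t&\text{if } t \text{ is between } 0 \text{ and } \tau \text{, inclusive},\\ A(t)+\gamma1_{\{t>0\}}&\text{otherwise.}\end{cases} \tag{5}$$

**Lemma 1** (Exactness of rounding). *Let $\gamma=\gamma(\tau)$, and let $\pi_\tau(t)$ be the acceptance probability in Eq. (4).*

*(1) $A_\gamma$ is convex with slopes in $[0,1]$, and $A_\gamma(t)\le A(t)+\gamma1_{\{t>0\}}$.*

*(2) For both labels, $\mathbb E L(r,y)+\gamma\pi_\tau(t)\le A_\gamma(t)-yt$.*

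*(3) $A_\gamma(t)$ is concave in $\gamma$, with supergradient $\pi_\tau(t)$.*

Proofs are collected in the supplement.

### 3.2 Guarantees for the True Constraint

For an integrable score $f$, target rates $\alpha\in\mathcal C$, and multipliers $\gamma\in\Gamma^k$, let

$$\Phi(f,\alpha,\gamma)=\mathbb E\big[A_{\gamma_S}(f)-Yf-\gamma_S\alpha_S\big],\qquad J(f)=\min_{\alpha\in\mathcal C}\max_{\gamma\in\Gamma^k}\Phi(f,\alpha,\gamma). \tag{6}$$

The objective $\Phi$ is an average over examples, so minibatch gradients are unbiased. By Lemma 1(2), every term is at least $-\log2$. No representation can therefore produce the degeneracy identified in [3].

**Theorem 1** (No relaxation gap). *Suppose groups are observed.*

*(1) $J$ is convex in $f$, and $J(f)\ge\mathcal L(f)$.*

*(2) If the acceptance rates of $f$ lie in $\mathcal C$, then $J(f)=\mathcal L(f)$.*

*(3) For every $f$, there are group thresholds and tie-breaking coins for which Eq. (4) has acceptance rates exactly in $\mathcal C$ and loss at most $J(f)$.*

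Thus, over any model class, rounding a minimizer of $J$ does at least as well as every fair member of the class. If optimization stops early, the rounded predictor is still fair, and its excess loss is at most the optimization error. The theorem also applies to the empirical distribution of a training set.

**Theorem 2** (Efficient learning). *Suppose groups are observed, and let $\mathrm{OPT}$ be the best loss of a linear score with $\|w\|\le B$ and rates in $\mathcal C$. Using $2N$ examples, $N$ projected gradient steps, and one quantile computation per group, we can find a linear score and a rounding $h$ of it such that, with probability at least $9/10$,*

$$\mathcal L(h)\le\mathrm{OPT}+O\Big(\frac{B+\sqrt k}{\sqrt N}\Big),\qquad \sum_sp_s\big|P(h>0\mid S=s)-\bar\alpha_s\big|=O\Big(\sqrt{\frac kN}\Big)$$

*for some $\bar\alpha\in\mathcal C$. The implied constants are absolute.*

### 3.3 Blind Prediction with an Attribute Model

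The same surrogate works without observing groups if the conditional mean of the constraint weight is available.

**Theorem 3** (Estimated weights). *Consider one constraint, with $\epsilon,\delta,\zeta\le1\le C$. Suppose we are given $\hat c$ with $|\hat c|\le C$ and $\mathbb E|\hat c(X)-\mathbb E[c(U)\mid X]|\le\zeta$. One pass over $O((B+C/\delta)^2/\delta^2)$ examples gives a blind randomized predictor with $\mathcal L(h)\le\mathrm{OPT}+\delta$ and $|R(h)|\le\epsilon+2\zeta+\delta$, with probability at least $9/10$.*

For demographic parity, this needs an accurate model of $P(S\mid X)$, as used by Wei et al. [19]. It needs no assumption on $P(Y\mid X)$.

**Related Work: Convex Envelopes and Omnipredictors.** Eq. (5) is a convex envelope, and convexification by mixing is classical [2]. That the label enters generalized linear losses only linearly is central to loss outcome indistinguishability [9]. Hu et al. [11] use multiaccuracy and stronger conditions to post-process predictors under constraints. Our upper bounds rest on the same observation about the label. What they add is an explicit convex surrogate for the discontinuous constraint, and a learner that needs only one linear score.

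## 4 Hardness of Constraints with Unobserved Weights

### 4.1 A Dichotomy for Rate Constraints

We call a constraint *regular* if there are numbers $0<a_u<p_u$ such that

$$\sum_ua_uc(u)=0,\qquad a_{1s}>a_{0s},\qquad p_{1s}-a_{1s}<p_{0s}-a_{0s}\quad\text{for every } s. \tag{7}$$

Here $a_u$ is the mass of accepted examples of type $u$. The condition asks for one exactly fair confusion table in which, within each group, accepted examples are mostly positive and rejected examples are mostly negative.

Equality of opportunity and equalized odds are always regular: give every type the same small error rate. Demographic parity is regular, for example, when all base rates lie in $(1/4,3/4)$: accept half of each group.

Write $\chi_T(x)=\prod_{i\in T}x_i$. A *noisy parity sample* is a pair $(x,z)$, where $x$ is uniform on $\{\pm1\}^n$ and $z$ equals $\chi_T(x)$ flipped independently with probability $\nu$. A *null sample* has $z$ uniform and independent of $x$.

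**Assumption** (Sparse parity with noise). *There are $\nu\in(0,1/2)$ and $\kappa>0$ such that, for every sufficiently large fixed $m$, no randomized, possibly non-uniform algorithm running in time $O(n^{\kappa m})$ distinguishes noisy parity samples from null samples with advantage $1/3$ for all large $n$ and all $|T|=m$.*

Known algorithms for this problem take time $n^{\Omega(m)}$; see [18]. A *statistical query* algorithm accesses the data only through approximate expectations of bounded functions [4].

**Theorem 4** (Hardness). *Suppose the constraint is regular and $c(y,s)$ is not a function of $O(s)$. There is a constant $\delta_0>0$ such that, for every tolerance $\epsilon\in(0,\delta_0]$:*

*(1) Under the Assumption, no learner with training and prediction time $\mathrm{poly}(d,B)$ has accuracy $\delta_0$.*

*(2) Unconditionally, no learner using $\mathrm{poly}(d,B)$ statistical queries, answered to within $1/\mathrm{poly}(d,B)$, has accuracy $\delta_0$.*

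If $c$ is a function of $O(s)$, Eq. (1) defines a polytope of acceptance rates for the observed groups, and Theorem 2 applies. This gives our main result.

**Corollary** (Dichotomy). *Under the Assumption, a regular rate constraint with sufficiently small positive tolerance is efficiently learnable if and only if its weights are determined by $O(S)$.*

### 4.2 Hiding the Shape of a Score

Eq. (4) spreads a score around its mean, and the best spread depends on the constraint weight. When that weight is unobserved, the benchmark may know something about it that the learner cannot discover. It can then choose a better spread with the same mean.

To realize this, we must control the magnitudes of the benchmark's scores as well as their signs, because the logistic loss charges for outliers. The following lemma provides that control. Norms refer to the uniform distribution, and $\chi$ is the product of all input bits.

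**Lemma 2** (Factoring parity). *For every $\rho\in(0,1)$, there are $m\ge1/\rho$ and $\psi:\{\pm1\}^m\to\{\pm1\}$ such that both $\psi$ and $\psi\chi$ are within $\rho$ in $L^1$ of polynomials of degree at most $\rho m$.*

For small $\rho$ the corresponding statement in $L^2$ is false, since multiplication by $\chi$ exchanges low and high Fourier levels.

**Lemma 3** (Hidden spreads). *Let $F:\{\pm1\}^j\times\{\pm1\}\to\mathbb R$, where $F(\cdot,1)$ and $F(\cdot,-1)$ have equal means. For every $\rho\in(0,1)$, there are $m\ge1/\rho$, a map $\Psi:\{\pm1\}^m\times\{\pm1\}^j\to\{\pm1\}^j$, and a polynomial $Q$ of degree at most $2j\rho m$ with two properties. For each fixed $x$ and uniform $e$, the vector $\Psi(x,e)$ is uniform. Moreover,*

$$\mathbb E\big|Q(x,e)-F(\Psi(x,e),\chi(x))\big|\le C_F\,\rho,$$

*where $C_F$ depends only on $F$.*

A low-degree polynomial can thus approximately switch between two prescribed score distributions according to a high-degree parity, provided the distributions have the same mean.

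**Related Work: Polynomial Approximation Below $L^2$.** Chen et al. [5] and Heilman and Ivanisvili [22] show that familiar inequalities relating degree and smoothness fail below $L^2$. Lemma 2 is a result of this kind, proved directly. Its ingredients are symmetrization with Markov's inequality [15], $L^1$ duality and the Tribes function as studied in [7], and error reduction by tensor powers in the spirit of [16]. Using monomial features to reduce from an XOR problem follows Daniely [8].

## 5 Discussion

For demographic parity with observed groups, a surrogate can be convex in the score, decomposable, bounded below, and exact. For equality of opportunity, and for the blind setting of [3], Theorem 4 shows under its conditions that every efficient method must sometimes lose likelihood or fairness. Theorem 3 identifies side information that removes the obstacle.

**Limitations.** Our predictors are randomized and use the group or an estimate of it, which may be unacceptable in some applications. The guarantee concerns logistic loss, and does not promise optimal classification error. For neural networks, Theorem 1 removes the relaxation gap but not the difficulty of optimizing the weights. The lower bound is worst-case and superpolynomial, without an explicit growth rate, and $\delta_0$ may be small. We report no experiments.

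# Supplement

## A Exactness of the Surrogate

**Proof of Lemma 1.** First let $\tau$ be finite. We use the identity

$$A(\tau)-\tau\sigma(\tau)=H(\sigma(\tau))=\log2-|\gamma|. \tag{8}$$

For $\tau>0$, the line in Eq. (5) meets $A$ at $0$ and is tangent to $A+\gamma$ at $\tau$. For $\tau<0$, it is tangent to $A$ at $\tau$ and meets $A+\gamma$ at $0$. For $\tau=0$, we have $A_\gamma=A$. In each case $A_\gamma$ is continuous with nondecreasing slopes in $[0,1]$. A tangent lies below its convex function, so (1) follows.

Let $\hat y$ be the decision in Eq. (4). If $t$ is strictly between $0$ and $\tau$, then $r=\tau$ with probability $t/\tau$, and $r=0$ otherwise. For all other $t$, we have $r=t$. Almost surely $A(r)+\gamma\hat y=A_\gamma(r)$. Since $A_\gamma$ is affine between $0$ and $\tau$,

$$\mathbb Er=t,\qquad \mathbb E[A(r)+\gamma\hat y]=A_\gamma(t).$$

This gives (2) with equality. For any $\gamma'\in\Gamma$, Jensen's inequality and (1), extended by continuity to accepted zeros, give

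$$A_{\gamma'}(t)\le\mathbb EA_{\gamma'}(r)\le\mathbb E[A(r)+\gamma'\hat y]=A_\gamma(t)+(\gamma'-\gamma)\pi_\tau(t).$$

This supergradient inequality and (1) pass to the limits $\tau\to\pm\infty$, proving (3).

It remains to check (2) at these limits, for the scores that move. If $\tau=\infty$ and $t>0$, it reads $\log2\le\log2+t-yt$. If $\tau=-\infty$ and $t<0$, it reads $0\le-yt$. Both hold. □

**Proof of Theorem 1.** By Lemma 1(1), $\Phi$ is jointly convex in $(f,\alpha)$. Maximizing over $\gamma$ and minimizing over $\alpha\in\mathcal C$ preserve convexity. Taking $\gamma=0$ gives $J(f)\ge\mathcal L(f)$.

If $f$ has acceptance rates $\alpha\in\mathcal C$, Lemma 1(1) gives $\Phi(f,\alpha,\gamma)\le\mathcal L(f)$ for every $\gamma$. This proves (2).

For (3), let $h$ be any rounding of $f$, with thresholds $\tau_s$ and acceptance rates $\alpha'_s$. Put $\gamma_s=\gamma(\tau_s)$. Averaging Lemma 1(2) shows that, for every $\alpha$,

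$$\mathcal L(h)\le\Phi(f,\alpha,\gamma)+\sum_sp_s\gamma_s(\alpha_s-\alpha'_s). \tag{9}$$

Within each group, $f/V$ has no atom except possibly at zero. A threshold and a tie-breaking coin can therefore attain any acceptance rate. Take $\alpha$ to be a minimizer in Eq. (6), and arrange that $\alpha'=\alpha$. □

**Proof of Theorem 2.** We use the following result of [14, Sec. 3]. Consider a convex-concave function on a product of compact convex sets of diameter at most $D$, with unbiased stochastic sub- and supergradients of norm at most $G$. After $N$ projected descent-ascent steps of size proportional to $D/(G\sqrt N)$, the averaged iterate has expected duality gap $O(DG/\sqrt N)$.

Apply this to $\Phi(w^TX,\alpha,\gamma)$. The domain has diameter $O(B+\sqrt k)$. With $t=w^TX$ and $e_S$ a standard basis vector, the stochastic gradients in $w$, $\alpha$, and $\gamma$ are

$$(A'_{\gamma_S}(t)-Y)X,\qquad-\gamma_Se_S,\qquad(\pi_{\tau_S}(t)-\alpha_S)e_S.$$

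Each has norm at most one. By Theorem 1(2), the saddle value is at most $\mathrm{OPT}$. Markov's inequality gives, with probability at least $19/20$,

$$\max_\gamma\Phi(\bar w^TX,\bar\alpha,\gamma)\le\mathrm{OPT}+O\big((B+\sqrt k)/\sqrt N\big).$$

Use the other $N$ examples to choose, in each group, the empirical upper $\bar\alpha_s$-quantile of $\bar w^TX/V$. Order ties by independent uniform variables. Given $N_s$ examples from group $s$, the true rate at an order statistic has a beta distribution, so the expected rate error is $O((N_s+1)^{-1/2})$. This bound also holds for an arbitrary threshold when $N_s=0$. Since $\mathbb E(N_s+1)^{-1}\le1/(Np_s)$,

$$\mathbb E\sum_sp_s|\alpha'_s-\bar\alpha_s|=O\Big(\sum_s\sqrt{p_s/N}\Big)=O(\sqrt{k/N}).$$

Another application of Markov's inequality, together with Eq. (9), completes the proof. □

**Proof of Theorem 3.** For $\gamma\notin\Gamma$, let $\gamma_0$ be its nearest point in $\Gamma$. Define $A_\gamma=A_{\gamma_0}+\min(\gamma-\gamma_0,0)$, and round with the infinite threshold belonging to $\gamma_0$. Parts (1) and (2) of Lemma 1 remain true.

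Let $\hat R(h)=\mathbb E[\hat c(X)1_{\{h>0\}}]$. Every blind predictor has $|\hat R-R|\le\zeta$. In particular, every feasible linear score has $|\hat R|\le\epsilon'$, where $\epsilon'=\epsilon+\zeta$.

Maintain $\|w_i\|\le B$ and $|\lambda_i|\le\Lambda=2/\delta$. Let $h_i$ round $w_i^Tx$ using multiplier $\lambda_i\hat c(x)$. On example $(x_i,y_i)$, take an online gradient descent step and an ascent step on, respectively,

$$w\mapsto A_{\lambda_i\hat c(x_i)}(w^Tx_i)-y_iw^Tx_i,\qquad \lambda\mapsto\lambda\hat c(x_i)P(h_i(x_i)>0)-\epsilon'|\lambda|.$$

The two average regrets are $O(B/\sqrt N)$ and $O(\Lambda C/\sqrt N)$. Every summand is $O(B+\Lambda C)$ in magnitude, so Azuma's inequality lets us replace the sums by sums of conditional expectations.

Compare $w_i$ with a feasible linear score of loss arbitrarily close to $\mathrm{OPT}$, and compare $\lambda_i$ with $0$ and $\pm\Lambda$. By Lemma 1, with probability at least $9/10$,

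$$\frac1N\sum_i\big[\mathcal L(h_i)+\lambda_i\hat R(h_i)-\epsilon'|\lambda_i|\big]\le\mathrm{OPT}+\xi,$$

$$\frac1N\sum_i\big[\lambda_i\hat R(h_i)-\epsilon'|\lambda_i|\big]\ge\Lambda\big(|\hat R(h)|-\epsilon'\big)_+-\xi.$$

Here $h$ is the uniform mixture of the $h_i$, and $\xi=O((B+\Lambda C)/\sqrt N)$. Choose $N$ so that $2\xi\le\delta$. Then

$$\mathcal L(h)+\Lambda\big(|\hat R(h)|-\epsilon'\big)_+\le\mathrm{OPT}+\delta.$$

The zero score is feasible, so $\mathrm{OPT}\le\log2$. Both claims follow. □

## B Factoring Parity

Notation in this section is local. For Boolean $\psi$ on $m$ bits, let $I(\psi)$ be the expected number of coordinates whose flip changes $\psi$. Then

$$I(\psi)=\sum_T|T|\hat\psi(T)^2,\qquad I(\psi\chi)=m-I(\psi).$$

**Proof of Lemma 2.** Call $(a,b)$ *attainable* if, for every $\delta>0$, there are $m$ and a mean-zero Boolean $\psi$ on $m$ bits such that $I(\psi)\ge bm$ and $\psi$ is within $\delta$ in $L^1$ of a polynomial of degree at most $am$.

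*Step 1: if $(a,b)$ and $(a',b')$ are attainable, so is $(aa',bb')$.*

Fix an outer function $\psi$ on $m$ bits and its multilinear approximant $Q$. Substitute copies of an inner function $\psi'$ on disjoint inputs. Their values are independent uniform bits. Hence the composition has mean zero and influence $I(\psi)I(\psi')$, and substituting the same copies into $Q$ preserves its error.

Now replace each copy by an approximant with error $\delta'$. By independence, each monomial of $Q$ changes by at most $(1+\delta')^m-1$ in $L^1$. Since $Q$ is fixed before $\delta'$ is chosen, the total change can be made arbitrarily small. Degrees multiply, as do the numbers of bits.

*Step 2: for every integer $K\ge1$, there is $\alpha\in(0,1/K)$ such that $(1-K\alpha,1-\alpha)$ is attainable.*

Take $M=\lceil2^w\log2\rceil$ disjoint blocks of $w$ bits. Let $f=1$ if some block consists entirely of ones, and $f=-1$ otherwise. Add one irrelevant bit, for a total of $k=wM+1$ bits. For large $w$,

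$$I(f)\le wM2^{1-w}\le2w,\qquad P_0:=P(f=-1)=(1-2^{-w})^M\to\tfrac12.$$

Put $D=4Kw$. Let $G$ have degree less than $D$ and satisfy $|G|\le1$ on the cube. Let $q(t)$ be its mean when each block is independently all ones with probability $t$, and otherwise uniform over its other values.

Each monomial of $G$ touches fewer than $D$ blocks. Thus $q$ is a polynomial of degree less than $D$, bounded by one on $[0,1]$. Markov's polynomial inequality gives $|q'|\le2D^2$ there. Consequently,

$$|\mathbb E[Gf]|=|q(2^{-w})-2P_0q(0)|\le2D^22^{-w}+|1-2P_0|\longrightarrow0.$$

By $L^1$–$L^\infty$ duality, the supremum over these $G$ is the $L^1$ distance from $f$ to the span of characters of degree at least $D$. We can therefore fix $w$ large enough that $2Kw<k$ and $f=g+e$, where $g$ lies in that span and $\|e\|_1\le1/9$. Then $\|g\|_1\le10/9$.

Let $v$ be the product of $n$ copies of $f$ on disjoint inputs, and expand each factor as $g+e$. The terms with at least $n/2$ factors $e$ have total $L^1$ norm at most

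$$2^n(10/81)^{n/2}=(40/81)^{n/2}\longrightarrow0.$$

Every remaining term contains only characters of degree at least $Dn/2=2Kwn$.

Set $m=kn$ and $\psi=\chi v$. Multiplication by $\chi$ sends degree $i$ to degree $m-i$. So, as $n$ grows, $\psi$ is arbitrarily close to a polynomial of degree at most $m-2Kwn$. Also,

$$I(\psi)=m-nI(f)\ge m-2wn.$$

Flipping an irrelevant bit negates $\psi$, so its mean is zero. This proves Step 2 with $\alpha=2w/k$.

*Step 3: amplification.*

Use Step 1 to take the $l$-th power of this pair, where $l=\lceil1/(\alpha\sqrt K)\rceil$. The resulting pair satisfies

$$a=(1-K\alpha)^l\le e^{-\sqrt K},\qquad b=(1-\alpha)^l\ge1-2/\sqrt K.$$

Choose $K$ so that $a\le\rho$ and $b\ge1-\rho^3$, and take $\psi$ with approximation error at most $\rho$.

Then $I(\psi\chi)\le\rho^3m$, so the squared Fourier mass of $\psi\chi$ above degree $\rho m$ is at most $\rho^2$. Truncation gives error at most $\rho$ in $L^2$, and hence in $L^1$. Finally, every constant is at distance at least one from the mean-zero function $\psi$. Its approximant is therefore nonconstant, and $\rho m\ge1$. □

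**Proof of Lemma 3.** Take $m$ and $\psi$ from Lemma 2. For $v_1,\dots,v_j\in\{\pm1\}^m$, set

$$\Psi_i(x,e)=e_i\,\psi(v_i\odot x),$$

where $\odot$ is coordinatewise multiplication. The bits $e_i$ make $\Psi$ uniform for each $x$. Since the two means agree, the multilinear expansion of $F$ has no term consisting of $\chi$ alone:

$$F(\Psi,\chi)=\mu+\sum_{T\ne\emptyset}(\alpha_T+\beta_T\chi)\prod_{i\in T}\Psi_i.$$

In each term containing $\chi$, absorb it into one factor using

$$\psi(v_i\odot x)\chi(x)=\chi(v_i)\,(\psi\chi)(v_i\odot x).$$

Replace every factor $\psi$ or $\psi\chi$ by its approximant. The resulting polynomial $Q$ has degree at most $j(\rho m+1)\le2j\rho m$.

For independent uniform $v_i$, the points $v_i\odot x$ are independent and uniform. The expected error of each product is thus at most $(1+\rho)^j-1\le2^j\rho$. Some choice of the $v_i$ therefore has total error at most $2^j\rho\sum_T(|\alpha_T|+|\beta_T|)$. □

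## C Hardness of Rate Constraints

**Proof of Theorem 4.** We divide the population into finitely many cells. Anchor cells make the constraint bind, while one hidden cell gives the benchmark an advantage. All constants in Steps 1–3 depend only on $c$, $p$, $O$, and $\nu$. For part (2), any $\nu\in(0,1/2)$ may be used.

*Step 1: a cell where accepting and rejecting cost the same.*

Choose a coordinate $c_*$ of $c$ and a value $o$ such that $c_*$ is nonconstant on $\mathcal U=\{(y,s):O(s)=o\}$. Choose distributions $\mu^0$ and $\mu^1$ with full support on the negative and positive types in $\mathcal U$, respectively, under which the means of $c_*$ are not both zero. For small $\tau>0$, put

$$\eta=\sigma(\tau),\qquad\mu=(1-\eta)\mu^0+\eta\mu^1,\qquad\gamma=\gamma(\tau),\qquad\lambda=\gamma/\mathbb E_\mu c_*.$$

The denominator is an affine function of $\eta$ that is not identically zero. Its magnitude is therefore $\Omega(\tau)$, whereas $\gamma=O(\tau^2)$. Hence $\lambda\ne0$, and $\lambda\to0$ as $\tau\to0$.

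Define the *cost* of a score by

$$\ell_u(r)=L(r,y)+\lambda c_*(u)1_{\{r>0\}}.$$

By Lemma 1(1) and the supporting line in Eq. (5), every fixed score satisfies

$$\mathbb E_\mu\ell_U(r)\ge A_\gamma(r)-\eta r\ge\log2, \tag{10}$$

with equality at $r=0$.

*Step 2: a hidden bit lowers the cost.*

Write $\mu=(\mu^++\mu^-)/2$, where $\mu^\pm$ are distributions on $\mathcal U$ with different means of $c_*$. Let $\chi$ be a uniform bit, flip it with probability $\nu$ to obtain $z$, and draw $U\sim\mu^z$. The numbers $\gamma^\pm=\lambda\mathbb E[c_*(U)\mid\chi=\pm1]$ are distinct and average to $\gamma$.

Consider a score that is independent of $U$ given $\chi$:

- If $\chi=-1$, it equals $\tau$ with probability $1/2$, and zero otherwise.
- If $\chi=1$, it equals $\tau/(2q)$ with probability $q$, and zero otherwise.

Both conditional means are $\tau/2$. Its expected cost is therefore

$$C(q)=\tfrac12\Big[qA\Big(\frac\tau{2q}\Big)+(1-q)\log2+q\gamma^+\Big]+\tfrac14\big[A(\tau)+\log2+\gamma^-\big]-\frac{\eta\tau}2.$$

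Eq. (8) gives

$$C(1/2)=\log2,\qquad C'(1/2)=(\gamma^+-\gamma)/2\ne0.$$

We can thus choose a dyadic $q\in(0,1)$ with $C(q)=\log2-g$ for some $g>0$. This score can be written as $F(\Psi,\chi)$, where $\Psi$ consists of $j$ uniform bits and $F$ satisfies the hypothesis of Lemma 3. Let $b_u$ be the probability that $U=u$ and the score is positive.

*Step 3: enforcing the constraint.*

Give the hidden cell mass $\theta$. For each group $s$, add two anchor cells containing only that group. Their type masses are, respectively,

$$a_u-\theta b_u\qquad\text{and}\qquad p_u-a_u-\theta(\mu_u-b_u),$$

with $a$ from Eq. (7). The total mass of type $u$ is then $p_u$.

Since $0\le b_u\le\mu_u\le1$, we can fix $\theta>0$ and $\omega>0$, independently of $\tau$, so that all these masses are positive, the first cells have label mean at least $1/2+\omega$, and the second cells have label mean at most $1/2-\omega$. Now fix $\tau$ small enough that

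$$|\lambda|\max_u|c_*(u)|<\log2-H(1/2+\omega).$$

In each anchor cell, the logit of its label mean minimizes expected cost. Indeed, it minimizes the loss, and changing the decision increases the loss by more than it can reduce the penalty.

Let $W$ be the sum, over all cells, of the cell's mass times the minimum expected cost of a fixed score in it. Define the ideal score $r^*$ to use these logits in the anchor cells and $F(\Psi,\chi)$ in the hidden cell. It accepts exactly mass $a_u$ of every type. By Eqs. (7) and (10),

$$R(r^*)=0,\qquad\mathcal L(r^*)=\mathbb E\ell_U(r^*)=W-\theta g. \tag{11}$$

Set $\delta_0=\theta g/(4+8|\lambda|)$, and fix $\epsilon\in(0,\delta_0]$.

*Step 4: making the benchmark linear.*

Apply Lemma 3 with a small $\rho$. Convert a sample $(x,z)$ into an example as follows. Draw a cell and $j$ fresh uniform bits $e$. In an anchor cell, draw $U$ from that cell's distribution and use its indicator as the feature vector. In the hidden cell, draw $U\sim\mu^z$ and use, in separate coordinates, all monomials in $(x,e)$ of degree at most $2j\rho m$. Divide the features by $\sqrt d$. Then $\|X\|\le1$ and, for fixed $m$,

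$$d=O(n^{2j\rho m}).$$

For null samples, the cell determines $O(S)$, and $U$ is independent of $X$ given the cell. Every randomized predictor therefore has expected cost at least $W$.

The same bound holds for the truncated cost $\min(\ell,M)$ when $M$ is a sufficiently large constant. Costs are bounded below, and each type in the support of a cell has positive probability. So any score at which truncation occurs already has truncated expected cost above that cell's minimum.

For noisy parity samples with $|T|=m$, apply Lemma 3 to the coordinates in $T$. Given $\chi_T(x)$, the vector $\Psi$ is uniform and independent of $U$, so Eq. (11) holds.

Put $\zeta=C_F\rho$. Use the score $Q-\sqrt\zeta$ in the hidden cell and the logits in the anchor cells. This score is linear in $X$ with weight norm $O(\sqrt d)$, so $B=d$ suffices for large $n$.

Take $\rho$ small enough that the positive values of $F$ exceed $2\sqrt\zeta$. The decision can then differ from that of $r^*$ only when $|Q-F|\ge\sqrt\zeta$, which has probability at most $\sqrt\zeta$. The loss changes by at most $\zeta+\sqrt\zeta$. For sufficiently small $\rho$, this linear score is therefore feasible at tolerance $\epsilon$, and

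$$\mathrm{OPT}\le W-\tfrac34\theta g.$$

Any predictor satisfying Eq. (3) with $\delta=\delta_0$ consequently has

$$\mathbb E\min(\ell_U(h),M)\le\mathrm{OPT}+\delta_0+|\lambda|(\epsilon+\delta_0)\le W-\tfrac12\theta g. \tag{12}$$

*Step 5: the two lower bounds.*

For (1), suppose a learner takes time $O(d^K)$ when $B=d$. Run it on the converted samples, and estimate its truncated cost on a constant number of fresh examples. The null bound and Eq. (12) distinguish the two kinds of samples with advantage at least $1/3$.

For $K\ge1$, this takes time $n^{O(Kj\rho m)}$, with an absolute constant in the exponent. Neither $K$ nor $j$ depends on $\rho$, and $m\ge1/\rho$. A sufficiently small $\rho$ contradicts the Assumption.

For (2), we use the Fourier argument of [4]. Averaging over the conversion turns a query bounded by one into a function $q_0(x)+zq_1(x)$ with $|q_1|\le1$. Its expectations under noisy parity and null samples differ by $(1-2\nu)\hat q_1(T)$. By Parseval's identity, this difference exceeds $\xi$ in magnitude for at most $\xi^{-2}$ sets $T$.

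Fix the learner's randomness and answer every query with its null expectation. The queries and output then do not depend on $T$. Include the output's rescaled truncated cost as one further query.

For all but $\mathrm{poly}(d)$ sets $T$, these answers are valid and the output's truncated cost is at least $W-o(1)$, so Eq. (12) fails. When $\rho$ is small enough, $\mathrm{poly}(d)=o\big(\binom nm\big)$. Averaging over the learner's randomness gives a set $T$ on which it fails with probability $1-o(1)$. □
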